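\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\En}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\g}{\mathfrak g}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\Sep}{\mathtt{SEP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Decentralized Projection-free Online Upper-Linearizable Optimization\\ Beyond Linearized Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a new algorithm for decentralized projection-free online maximization of upper-linearizable functions, which include concave and continuous DR-submodular functions. Lu, Pedramfar and Aggarwal obtained regret $O(T^{1-\theta/2})$ with $O(T^\theta)$ communication rounds and $O(T^{2\theta})$ linear optimization calls. In dimension $d$, we obtain regret $\tO(\sqrt d\,T^{1-\theta})$ with $T^\theta$ rounds and $\tO(d^{3/2}T^\theta)$ calls, for every $0\le\theta\le1/2$. The algorithm observes one noisy vector per round and needs no function values, concavity or smoothness. Its regret is optimal up to logarithms once the communication budget is large compared with $d$. Without smoothness, this rate is out of reach of the usual reduction to linear rewards: we prove that linearized regret can be $\Omega(T^{1-\theta/2})$ even when $d=1$. The exponent $1-\theta$ extends to semi-bandit, zeroth-order and bandit feedback on smaller ranges of $\theta$.
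\end{abstract}

\section{Introduction}

Consider regional servers that repeatedly decide how to divide an advertising budget. Each server sees only its own customers, demand changes over time, and decisions are judged by their value across all regions. Additional spending on a channel brings diminishing returns, so the objective is naturally DR-submodular and need not be concave. Two costs limit such a system: exchanging messages with neighbors, and keeping decisions feasible. Projection-free methods address the second cost by accessing the feasible set through a linear optimization oracle (LOO).

Upper-linearizable functions \cite{PA24} describe many such objectives through one inequality, which bounds an approximate optimality gap by a linear function. For this class, the algorithm $\mathtt{DROCULO}$ of Lu, Pedramfar and Aggarwal \cite{LPA25} has regret $O(T/\sqrt C)$ with $C$ communication rounds and $O(C^2)$ LOO calls. Later work improved the dependence on the network and the oracle cost \cite{Wan26,LPA26}, but not the term $T/\sqrt C$. Thus $\sqrt T$ regret still required a linear number of communication rounds.

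This paper replaces $T/\sqrt C$ by $\tO(\sqrt d\,T/C)$, under weaker assumptions than \cite{LPA25}. In fixed dimension, regret $\tO(\sqrt T)$ now takes $\sqrt T$ communication rounds instead of $T$, and $\tO(\sqrt T)$ LOO calls instead of $T^2$. Table~\ref{tab} gives the comparison.

\begin{table}[ht]
\centering\small
\caption{Exponents of $T$ for a fixed dimension and network, ignoring logarithms.}\label{tab}
\begin{tabular}{|c|l|c|c|c|c|}
\hline
Feedback & Reference & $\alpha$-Regret & Communication & Oracle calls & Range of $\theta$\\
\hline
first order & Lu et al.\ \cite{LPA25} & $1-\theta/2$ & $\theta$ & $2\theta$ & $[0,1]$\\
 & Wan et al.\ \cite{Wan26} & $2/3$ & $\le1$ & $1$ & --\\
 & Lu et al.\ \cite{LPA26} & $1/2$ & $1$ & $1$ & --\\
 & Theorem~\ref{thm:main} & $1-\theta$ & $\theta$ & $\theta$ & $[0,1/2]$\\
\hline
semi-bandit & Lu et al.\ \cite{LPA25} & $1-\theta/2$ & $\theta$ & $2\theta$ & $[0,2/3]$\\
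 & Theorem~\ref{thm:ext} & $1-\theta$ & $\theta$ & $\theta$ & $[0,1/3]$\\
\hline
zeroth order & Lu et al.\ \cite{LPA25} & $1-\theta/4$ & $\theta$ & $2\theta$ & $[0,1]$\\
 & Theorem~\ref{thm:ext} & $1-\theta$ & $\theta$ & $\theta$ & $[0,1/4]$\\
\hline
bandit & Lu et al.\ \cite{LPA25} & $1-\theta/4$ & $\theta$ & $2\theta$ & $[0,4/5]$\\
 & Theorem~\ref{thm:ext} & $1-\theta$ & $\theta$ & $\theta$ & $[0,1/5]$\\
\hline
\end{tabular}

\smallskip
\parbox{.93\textwidth}{The row for \cite{Wan26} concerns smooth DR-submodular functions. The row for \cite{LPA26} counts separation calls, and all others count LOO calls. The last six rows concern the up-concave classes of Section~\ref{sec:ul}. Our bounds depend polynomially on $d$, whereas the first row is dimension-free.}
\end{table}

Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item \textbf{A Better Trade-off under Weaker Assumptions:} Theorems~\ref{thm:base} and~\ref{thm:main} improve both the regret exponent and the LOO exponent at the same communication budget. The main theorem of \cite{LPA25} assumes a Lipschitz linearization map. Ours also allows this map to be discontinuous, provided that the payoff is Lipschitz.
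\item \textbf{Optimality and a Barrier for Linearization:} Theorem~\ref{thm:lb} matches our regret in $T$, $C$, $d$ and the spectral gap, up to logarithms, when $C$ is large compared with $d$. Theorem~\ref{thm:barrier} shows that our result cannot be proved by bounding linearized regret, and that our regularity assumption cannot simply be deleted.
\item \textbf{Other Feedback Models:} Theorem~\ref{thm:ext} reaches the best regret exponents of \cite{LPA25} under limited feedback with much less communication. For example, bandit regret $\tO(T^{4/5})$ takes $T^{1/5}$ rounds instead of $T^{4/5}$.
\end{enumerate}

\noindent\textbf{Technical Novelty}
\begin{enumerate}[leftmargin=*]
\item Freezing the decision during a block costs the squared norm of the block's total feedback. We add one exchange at a random time in the block and shift the decision using averages over dyadic windows. An exact identity shows that the first-order gain of these shifts cancels this cost.
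\item For a discontinuous linearization map, a small shift can destroy that gain. However, two nearby points give two upper bounds on nearly the same regret, and we keep their minimum. When their slopes differ, the minimum has a large Jensen gap under exponential weights, which pays for the lost gain. This takes the place of smoothness.
\item The weights live on an outer approximation of the feasible set. An infeasible shift yields a cut, and the mass removed by the cut pays for cancelling the shift. This keeps the number of oracle calls proportional to the number of blocks, up to factors of $d$ and $\log T$.
\end{enumerate}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} presents the algorithm, its guarantees and the lower bounds. Section~\ref{sec:ext} treats other feedback models. Full proofs are in the appendices.

\section{Related Works}\label{sec:rel}

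{\bf Decentralized Online Convex Optimization:} Wan et al.\ \cite{Wan22} proved an $\Omega(T/\sqrt C)$ lower bound, and \cite{Wan24} determined the dependence on the network up to logarithms. The hard sequences are built from the communication times. These bounds therefore do not cover a random schedule facing an oblivious adversary.

\smallskip\noindent
{\bf Upper-Linearizable and DR-Submodular Maximization:} Pedramfar and Aggarwal \cite{PA24} introduced the function class and its reduction to online linear optimization. Lu et al.\ \cite{LPA25} treated the decentralized problem, extending results for monotone DR-submodular functions \cite{Zhu21,Zhang23,Liao23}. Wan et al.\ \cite{Wan26} sharpened the network dependence and obtained $T^{2/3}$ regret with $O(T)$ LOO calls for smooth DR-submodular functions. Lu et al.\ \cite{LPA26} obtained $\tO(\sqrt T)$ regret for Lipschitz payoffs with $T$ communication rounds and $\tO(T)$ separation calls. For general convex losses and $Q\le T^2$ LOO calls, the dimension-free rate $T/Q^{1/4}$ is optimal \cite{Agg26}; see also \cite{Wei26}.

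\smallskip\noindent
{\bf Lazy Online Learning and Selective Prediction:} With $S$ decision switches and an oblivious adversary, regret of order $\sqrt T+T/S$ is known in fixed dimension, up to logarithms, for fully revealed convex losses \cite{KV05,GVW10,AHM15,SK21,AKST24}. This suggests our target rate. Those methods use the loss functions themselves and their convexity, and neither is available here. The use of exponential weights with a Gaussian factor to obtain $\sqrt d$ follows \cite{AKST24}. Our dyadic identity is inspired by selective prediction \cite{Dru13,QV19}, and the shift is an optimistic step in the sense of \cite{RS13}. Chebyshev gossip \cite{Sca17} and separation from optimization \cite{GLS88} are standard tools.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations and Definitions}
We write $\Ball$ for the Euclidean unit ball, $\|a\|_\Sigma^2=a^\top\Sigma a$, and $s_+=\max\{s,0\}$. Throughout, $T\ge3$, $\Lambda=\ln T$, $w=d^{-1/2}$ and $\epsilon=1/(80T)$. The notation $\tO$ hides powers of $\log(NdT)$.

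There are $N\ge2$ agents on an undirected graph, with a weight matrix $A=[a_{ij}]$ supported on its edges and diagonal. In a communication round, each agent $j$ posts a vector $s^j$ and agent $i$ receives $\sum_j a_{ij}s^j$. We allow at most one such exchange after each round of play.

\begin{assumption}\label{as:net}
$A$ is symmetric and doubly stochastic, and $\rho:=1-\lambda_2(A)>0$.
\end{assumption}
\begin{assumption}\label{as:set}
$\K\subseteq R\Ball\subset\mathbb R^d$ is nonempty, compact and convex.
\end{assumption}

\subsection{Upper-Linearizable Functions}\label{sec:ul}
A class $\mathcal F$ is \emph{upper-linearizable}, with constants $\alpha\in(0,1]$, $\beta>0$ and maps $h:\K\to\K$, $\g:\mathcal F\times\K\to\mathbb R^d$, if
\begin{equation}\label{eq:ul}
\alpha f(y)-f(h(x))\le\beta\ip{\g(f,x)}{y-x}\qquad(f\in\mathcal F,\ x,y\in\K).
\end{equation}
Concave functions satisfy this with $\alpha=\beta=1$. Three nonnegative classes over $\K\subseteq[0,1]^d$ are treated in \cite{PA24,LPA25}:
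\begin{enumerate}[label=(\roman*),nosep]
\item monotone $\gamma$-weakly up-concave functions with curvature at most $c$, where $\alpha=\gamma^2/(1+c\gamma^2)$;
\item monotone $\gamma$-weakly up-concave functions with $0\in\K$, where $\alpha=1-e^{-\gamma}$;
\item non-monotone up-concave functions, where $\alpha=(1-\min_{x\in\K}\|x\|_\infty)/4$.
\end{enumerate}
In all three, $h$ is $1$-Lipschitz, and $\g(f,x)$ is the expected gradient of $f$ at a random feasible point whose law depends only on $x$. In case (i), that point and $h(x)$ both equal $x$.

\subsection{Problem Formulation}
As in \cite{LPA25,Wan26,LPA26}, the adversary is oblivious: it fixes functions $f_{t,i}\in\mathcal F$ and their oracles before play. In round $t$, agent $i$ chooses $x_t^i\in\K$, plays $h(x_t^i)$, and queries its linearizable query oracle once, at $x_t^i$. Its $\alpha$-regret is
\[
\mathcal R_\alpha^i=\alpha\max_{u\in\K}\frac1N\sum_{t=1}^T\sum_{j=1}^Nf_{t,j}(u)-\frac1N\sum_{t=1}^T\sum_{j=1}^Nf_{t,j}(h(x_t^i)).
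\]
Put $g_{t,i}=\g(f_{t,i},\cdot)$ and $g_t=\frac1N\sum_i g_{t,i}$. The usual reduction bounds $\E\mathcal R_\alpha^i/\beta$ by the \emph{linearized regret}
\[
\max_{u\in\K}\ \E\sum_{t=1}^T\ip{g_t(x_t^i)}{u-x_t^i}.
\]

\subsection{Set Oracles}
The agents know $R$ and access $\K$ only through the LOO, which returns a maximizer of a given linear function over $\K$. We use it in the following form, proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:sep}
Let $R=1$. There is a deterministic procedure $\Sep(y)$ which, for $\|y\|\le3$, makes $O(d\log T)$ LOO calls and returns either a point of $\K$ within distance $2\epsilon$ of $y$, or a halfspace $H=\{u:\ip a{u-y}\le0\}$, $a\ne0$, that contains $\K+\epsilon\Ball$.
\end{lemma}
All agents use the same LOO, so identical inputs give identical outputs.

\section{Main Result for Decentralized Online Upper-Linearizable Optimization}\label{sec:main}

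Our algorithm is called Probed Hinge Exponential Weights ($\mathtt{PHEW}$). Its analysis uses two further assumptions.

\begin{assumption}\label{as:lip}
The functions $f_{t,i}$ satisfy \eqref{eq:ul}, and at least one of the following holds:
(a) every $f_{t,i}\circ h$ is $M_1$-Lipschitz;
(b) every $g_{t,i}$ is $L_1$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:or}
A query at $x$ returns, using fresh randomness, a vector with mean $g_{t,i}(x)$ and norm at most $G$.
\end{assumption}

The main theorem of \cite{LPA25} assumes (b), so every instance covered there is covered here. Condition (a) is the one used in \cite{LPA26}. Set
\[
\Gamma=2G+\min\{M_1/\beta,\ 2RL_1\},
\]
where the constant of a condition that fails is taken to be $\infty$.

\subsection{Algorithm}

{\bf Normalization and averaging.} Divide points by $R$ and responses by $\Gamma$. Then round each coordinate of each response, randomly and without bias, to an adjacent multiple of $1/(2d)$. In these units $\K\subseteq\Ball$ and responses have norm at most $1$. The rounding lets the agents compute averages exactly.

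\begin{lemma}\label{lem:avg}
Let $\Delta=\lceil\sqrt{2/\rho}\,\ln(17dN^{3/2}T)\rceil$. If each agent holds a vector with coordinates in $\frac1{2d}\mathbb Z\cap[-2T,2T]$, all agents can compute the exact average in $\Delta$ communication rounds.
\end{lemma}

\noindent{\bf Weights.} Fix an integer $1\le B\le T$. Time is divided into $n=\lfloor T/(B+\Delta)\rfloor$ blocks, each with $\Delta$ idle rounds followed by $B$ active rounds. Leftover rounds are idle. In idle rounds the agents use any fixed feasible point. Let
\begin{equation}\label{eq:par}
J=\lceil\log_2B\rceil+1,\qquad \kappa=10^{-8}J^{-2},\qquad \eta=\frac{\kappa}{Bw}.
\end{equation}
Every agent stores the same convex set $\D$ and concave function $F$. They define the density
\[
\pi(u)\propto\one_\D(u)\exp\big(\eta F(u)-2d\|u\|^2\big).
\]
If $\pi$ has mean $\mu$ and covariance $V$, a \emph{summary} of $\pi$ is a pair $(z,\Sigma)$ with $V\preceq\Sigma\preceq4V$ and $\|z-\mu\|_{\Sigma^{-1}}\le\epsilon$. All agents compute it by the same rule, for example $(z,\Sigma)=(\mu,V)$.

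\smallskip\noindent{\bf The probe.} Number the active rounds of a block by $t\in[B]$. In round $t$ the agents have a common base point $\hat z\approx z$ and a common alternative point $\hat x_t$. Each agent chooses one of them by a private coin. This gives unbiased estimates $p_t^i$ of $g_{t,i}(\hat z)$ and $q_t^i$ of $g_{t,i}(\hat x_t)$. Let $p_t,q_t$ be their network averages, with $p_t=0$ for $t\le0$. For a uniformly random $\tau\in[B]$, define the planned shifts
\begin{equation}\label{eq:xi}
W_j=\sum_{t=\tau-2^j+1}^{\tau}p_t,\qquad
\xi_t=122\,\eta B\,\Sigma\sum_{j=0}^{J-1}(J-j)2^{-j}W_j\,\one\{\tau+\Delta<t\le\tau+2^j\}.
\end{equation}
The \emph{stretches} are the nonempty sets $\{t\in[B]:\max(\Delta,2^{j-1})<t-\tau\le2^j\}$, $1\le j<J$. The shift has a constant value $\xi_I$ on each stretch $I$ and is zero in all other active rounds.

\smallskip\noindent{\bf The update.} Let $\I$ be the set of stretches actually used, and let $\hat x_I$ be the alternative point on $I$. With $S=\sum_{t=1}^Bp_t$, $P_I=\sum_{t\in I}p_t$ and $Q_I=\sum_{t\in I}q_t$, the block contributes the concave function
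\begin{align}
\ell(u)&=\ip S{u-\hat z}+\frac12\sum_{I\in\I}\min\big\{\ip{Q_I}{u-\hat x_I}-\ip{P_I}{u-\hat z},\ b_I\big\},\label{eq:ell}\\
b_I&=|I|\,\|\hat x_I-\hat z\|+8\sqrt{|I|\Lambda}.\nonumber
\end{align}
The first entry of the minimum bounds the regret at $\hat x_I$ by its own linearization. The second bounds it through the linearization at $\hat z$, with allowances for distance and noise.

\begin{algorithm}[ht]
\caption{Probed Hinge Exponential Weights ($\mathtt{PHEW}$), run by each agent $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\D=2\Ball$ and $F=0$.
\FOR{$m=1,\dots,n$}
\STATE In the $\Delta$ idle rounds, average fresh private uniform integers from $[B]$. Let $\tau\in[B]$ be their sum modulo $B$.
\STATE If $m>1$, use the same exchanges to compute $S,P_I,Q_I$ for block $m-1$. Add its function $\ell_{m-1}$ to $F$, and intersect $\D$ with its stored halfspace, if any.
\REPEAT
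\STATE Compute a summary $(z,\Sigma)$ of $\pi$ and call $\Sep(z)$. If it returns a halfspace, intersect $\D$ with it (an \emph{initial cut}).
\UNTIL{$\Sep(z)$ returns a point $\hat z$}
\STATE Set $\I=\emptyset$ and $\hat x_t=\hat z$ for all $t\in[B]$.
\FOR{$t=1,\dots,B$}
\STATE Toss a fair coin. Let $x_t^i=\hat z$ on heads and $x_t^i=\hat x_t$ on tails.
\STATE Play $h(x_t^i)$ and obtain the response $o$ at $x_t^i$. Let $(p_t^i,q_t^i)=(2o,0)$ on heads and $(0,2o)$ on tails.
\STATE If $\tau<t\le\tau+\Delta<B$, perform one exchange toward computing $W_0,\dots,W_{J-1}$.
\IF{$t=\tau+\Delta<B$}
\STATE Call $\Sep(z+\xi_I)$ for each stretch $I$.
\STATE If all calls return points $\hat x_I$, put every stretch in $\I$ and set $\hat x_s=\hat x_I$ for $s\in I$. Otherwise store the first returned halfspace and leave $\I$ empty.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Result and Analysis}

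We first state the guarantee for an arbitrary block length. The constants hidden by $O(\cdot)$ in this subsection are absolute.

\begin{theorem}\label{thm:base}
Under Assumptions~\ref{as:net}--\ref{as:or}, Algorithm~\ref{alg} guarantees, for every agent $i$,
\[
\E[\mathcal R_\alpha^i]=O\Big(\beta\Gamma R\Big[\sqrt d\,B\log^3T+\frac TB\big(\Delta+\sqrt d\log^2T\big)\Big]\Big).
\]
On every run it uses at most $2\Delta T/B$ communication rounds, with messages of $O(d\log T)$ numbers. Each agent makes $O\big((d^2+d^{3/2}T/B)\log^2T\big)$ LOO calls.
\end{theorem}

\begin{proof}[Proof outline]
The complete proof is in Appendix~\ref{app:main}.

{\bf Regret:} In expectation, $\ell_m(u)$ dominates the regret of block $m$ against $u$, up to a negligible error. We control $\sum_m\ell_m(u)$ through the logarithm of the normalizing constant of $\pi$. Its increase in one block, divided by $\eta$, is at most
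\[
-\frac12\sum_t\ip{p_t}{\xi_t}+30\eta\|S\|_\Sigma^2+151w\sum_t\|\xi_t\|_{\Sigma^{-1}}^2+O(\sqrt d\,J\Lambda).
\]
The minimum in \eqref{eq:ell} is what removes the vectors $q_t$ from this bound. On averaging over $\tau$, the first term absorbs the next two, up to $O(\Delta)$.

{\bf LOO calls:} Each initial cut lowers the same potential by a constant. This limits their number to $O(d\log T+\sqrt d\,n)$. There are at most $J$ other calls to $\Sep$ per block.
\end{proof}

Choosing $B$ to fit the communication budget gives the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:net}--\ref{as:or}, for every $\theta\in[0,1/2]$, all agents can achieve
\[
\E[\mathcal R_\alpha^i]=O\big(\beta\Gamma R\sqrt d\,\Delta\,T^{1-\theta}\log^3T\big)=\tO\big(\beta\Gamma R\sqrt{d/\rho}\;T^{1-\theta}\big)
\]
with at most $T^\theta$ communication rounds and $O(d^{3/2}T^\theta\log^2T)$ LOO calls per agent.
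\end{theorem}
\begin{proof}
Let $B=\lceil2\Delta T^{1-\theta}\rceil$. If $\sqrt dB>T$, stay idle throughout, since \eqref{eq:ul} bounds the regret by $2\beta GRT$. Otherwise apply Theorem~\ref{thm:base}, using $\sqrt d\le T/B\le T^\theta/(2\Delta)$ and $T^\theta\le T^{1-\theta}$.
\end{proof}

\begin{remark}
These theorems count communication rounds and oracle calls. The local computation is heavier than in \cite{LPA25}, because it involves moments of explicit log-concave densities. These computations do not access $\K$. The tolerances in a summary are included so that the moments can be estimated by sampling \cite{LV07} with a common seed. We make no claim of a better running time, and the constants are not optimized.
\end{remark}

\subsection{Lower Bounds}

The lower bounds allow more powerful protocols. After round $t$, agent $i$ learns the whole map $g_{t,i}$ and may send arbitrary messages to its neighbors. The decision to send may depend on the data and on shared randomness. A protocol has \emph{budget} $C$ if, on every input, the expected number of rounds containing a message is at most $C$.

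In both theorems the graph is the path on $N$ vertices, $G=R=1$, $1\le C\le\sqrt T/6$, and
\[
\bar C=\max\{1,\ C/\lfloor N/2\rfloor\}.
\]
The first combines familiar constructions for limited switching \cite{GVW10,SK21} and for networks \cite{Wan24}.

\begin{theorem}\label{thm:lb}
There is a set $\K\subseteq\Ball$ in $\mathbb R^d$ on which every protocol with budget $C$ has
\[
\E[\mathcal R_1^1]\ge\frac T{72}\min\big\{\bar C^{-1/2},\ \sqrt d/\bar C\big\}
\]
for some oblivious sequence of linear functions.
\end{theorem}

Giving each edge of the path weight $1/4$ yields $\rho=\sin^2(\pi/2N)$. For $C\ge dN$ the lower bound is then $\Omega(\sqrt{d/\rho}\,T/C)$, which matches Theorem~\ref{thm:main}. For $d\ge C$ and fixed $N$ it matches \cite{LPA25}. Any improvement of their regret exponent for the general class must therefore depend on the dimension.

\begin{theorem}\label{thm:barrier}
Let $d=1$ and $\K=[-1,1]$. Every protocol with budget $C$ has:
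\begin{enumerate}[label=(\alph*),nosep]
\item linearized regret $\Omega(T/\sqrt{\bar C})$ on some oblivious sequence of $1$-Lipschitz concave functions;
\item expected $\frac12$-regret $\Omega(T/\sqrt{\bar C})$ on some oblivious sequence of bounded functions satisfying \eqref{eq:ul} with $\alpha=\frac12$, $\beta=1$ and $h(x)=x$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} applies to the functions in part (a), so its guarantee is polynomially smaller than any guarantee on linearized regret. Part (b) shows that \eqref{eq:ul} and bounded feedback alone do not suffice. The proofs are in Appendix~\ref{app:lb}.

\section{Extension to Different Feedback for Up-Concave Optimization}\label{sec:ext}

We now consider cases (i)--(iii) of Section~\ref{sec:ul}, with $M_1$-Lipschitz functions and bounded unbiased oracles. Semi-bandit and bandit feedback give a gradient or a value, respectively, at the played point. Zeroth-order full-information feedback gives one value at any feasible point.

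For value feedback we adopt the hypotheses of \cite[Section 5]{LPA25}: the functions extend to $[0,1]^d$ with their defining properties, and a ball in the relative interior of $\K$ is known. That section constructs, for each sufficiently small $\delta>0$, an $M_1$-Lipschitz function $f'_\delta$ in the same class, with $|f'_\delta-f|=O(\delta)$ on $\K$. It also shows that one value query, at a feasible point within $O(\delta)$ of $x$, gives an unbiased estimate of norm $O(1/\delta)$ for the gradient of $f'_\delta$ at $x$ along $\operatorname{aff}\K$. Constants in this section may depend on everything except $T$.

\begin{theorem}\label{thm:ext}
In cases (i)--(iii), expected $\alpha$-regret $\tO(T^{1-\theta})$ is achievable with at most $T^\theta$ communication rounds and $\tO(T^\theta)$ LOO calls per agent, where
\begin{enumerate}[label=(\alph*),nosep]
\item $0\le\theta\le1/3$ for semi-bandit feedback;
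\item $0\le\theta\le1/4$ for zeroth-order full-information feedback;
\item $0\le\theta\le1/5$ for bandit feedback.
\end{enumerate}
In case (i), the ranges in (a) and (c) extend to $1/2$ and $1/4$.
\end{theorem}

Appendix~\ref{app:ext} gives the proof. It uses the feedback conversions of \cite{PA24,LPA25}, but averages enough estimates before each step to keep $\Gamma$ bounded.

\section{Conclusions}

In fixed dimension, $C\le\sqrt T$ communication rounds and $\tO(C)$ LOO calls suffice for regret $\tO(T/C)$ in decentralized upper-linearizable optimization. The rate is optimal for the general class up to logarithms, and it holds even where linearized regret is provably larger. We have not shown that the LOO count is optimal, and our lower bounds leave room for better rates on particular DR-submodular classes. It would also be useful to reach the same guarantees with cheaper local computation.

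\begin{thebibliography}{99}\small
\bibitem{AKST24} N. Agarwal, S. Kale, K. Singh, A. Thakurta. Improved differentially private and lazy online convex optimization. ICML, 2024.
\bibitem{Agg26} V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
\bibitem{AHM15} O. Anava, E. Hazan, S. Mannor. Online convex optimization against adversaries with memory and application to statistical arbitrage. arXiv:1302.6937, 2013.
\bibitem{BL76} H. Brascamp, E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. J. Funct. Anal., 1976.
\bibitem{Dru13} A. Drucker. High-confidence predictions under adversarial uncertainty. ACM Trans. Comput. Theory, 2013.
\bibitem{GVW10} S. Geulen, B. V\"ocking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.
\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
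\bibitem{KV05} A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
\bibitem{Liao23} Y. Liao, Y. Wan, C. Yao, M. Song. Improved projection-free online continuous submodular maximization. Preprint, 2023.
\bibitem{LV07} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
\bibitem{LPA25} Y. Lu, M. Pedramfar, V. Aggarwal. Decentralized projection-free online upper-linearizable optimization with applications to DR-submodular optimization. TMLR, 2025.
\bibitem{LPA26} Y. Lu, M. Pedramfar, V. Aggarwal. Dec-BFTRL: Square-root regret for decentralized online upper-linearizable optimization under separation access with application to continuous submodular maximization. arXiv:2608.30271, 2026.
\bibitem{PA24} M. Pedramfar, V. Aggarwal. From linear to linearizable optimization. NeurIPS, 2024.
\bibitem{Pin94} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
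\bibitem{QV19} M. Qiao, G. Valiant. A theory of selective prediction. COLT, 2019.
\bibitem{RS13} A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.
\bibitem{Sca17} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
\bibitem{SK21} U. Sherman, T. Koren. Lazy OCO: Online convex optimization on a switching budget. COLT, 2021.
\bibitem{Wan22} Y. Wan, G. Wang, W.-W. Tu, L. Zhang. Projection-free distributed online learning with sublinear communication complexity. JMLR, 2022.
\bibitem{Wan24} Y. Wan et al. Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173, 2024.
\bibitem{Wan26} Y. Wan, Y. Shen, D. Yu, B. Xue, M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502, 2026.
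\bibitem{Wei26} J. Weibel, P. Gaillard, W. Koolen, A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
\bibitem{Zhang23} Q. Zhang et al. Communication-efficient decentralized online continuous DR-submodular maximization. CIKM, 2023.
\bibitem{Zhu21} J. Zhu et al. Projection-free decentralized online learning for submodular maximization over time-varying networks. JMLR, 2021.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

We use the following standard facts. Linear images of log-concave laws are log-concave. A real log-concave variable $X$ with mean $0$ and variance $1$ satisfies \cite[Section 5]{LV07}
\begin{equation}\label{eq:lc}
\text{its density is at most }1,\qquad \Pr(X\ge0)\ge1/e,\qquad \Pr(|X|\ge s)\le e^{1-s}.
\end{equation}
Multiplying a Gaussian density by a log-concave function and normalizing does not increase its covariance \cite{BL76}. Hence $V\preceq\mathrm{Id}/(4d)$, and every summary has $\Sigma\preceq w^2\,\mathrm{Id}$. In particular,
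\[
\|a\|_\Sigma\le w\|a\|,\qquad \|a\|\le w\|a\|_{\Sigma^{-1}}.
\]

\subsection{Proof of Lemma~\ref{lem:sep}}
We run the center-of-gravity method on directions, starting from $\Ball$. Let $a_k$ be the centroid of the current body and $x_k$ the LOO answer for $a_k$. If $x_k=y$, return it. If $\ip{a_k}{y-x_k}\ge\epsilon$, return the halfspace with normal $a_k$. It contains $\K+\epsilon\Ball$ because $\|a_k\|\le1$. Otherwise keep only the directions $a$ with $\ip{a-a_k}{y-x_k}\ge0$. By \eqref{eq:lc}, this multiplies the volume by at most $1-1/e$.

After $O(d\log T)$ steps the volume is below $(\epsilon/6)^d\operatorname{vol}(\Ball)$. At that point, return the point of $\operatorname{conv}\{x_k\}$ nearest to $y$.

Suppose its distance from $y$ exceeds $2\epsilon$. Then some unit vector $a^*$ has $\ip{a^*}{y-x_k}>2\epsilon$ for all $k$. Since $\|y-x_k\|\le4$, every $a\in(1-\epsilon/6)a^*+(\epsilon/6)\Ball$ has $\ip a{y-x_k}>\epsilon$ for all $k$. This ball lies in $\Ball$ and was never cut, contradicting the volume bound. \qed

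\subsection{Proof of Lemma~\ref{lem:avg}}
Let $\mathsf T_\Delta$ be the Chebyshev polynomial of degree $\Delta$, and put $P(s)=\mathsf T_\Delta(s+\rho)/\mathsf T_\Delta(1+\rho)$. The agents can apply $P(A)$ in $\Delta$ exchanges, and $P(1)=1$. Every other eigenvalue $s$ of $A$ has $s+\rho\in[-1,1]$. Since $\rho\le2$,
\[
\mathsf T_\Delta(1+\rho)\ge\tfrac12(1+\sqrt{2\rho})^\Delta\ge\tfrac12e^{\Delta\sqrt{\rho/2}}.
\]
Each coordinate is therefore computed with error at most $4T\sqrt Ne^{-\Delta\sqrt{\rho/2}}<1/(4dN)$. The true average is a multiple of $1/(2dN)$, so rounding recovers it. \qed

\subsection{Log-concave estimates}
\begin{lemma}\label{lem:lc}
Let $U\sim\pi$ and let $(z,\Sigma)$ be a summary of $\pi$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\E\ip a{U-z}_+\ge\|a\|_\Sigma/20$ for all $a$.
\item If $\|y-z\|_{\Sigma^{-1}}\le1/80$, every halfspace with $y$ on its boundary has mass at most $0.7$.
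\item If $X=\sum_k\phi_k(\ip{a_k}U)$ with $1$-Lipschitz $\phi_k$, and $s=\sum_k\|a_k\|_\Sigma\le1/4$, then $\ln\E e^X\le\E X+15s^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The standard deviation of $\ip aU$ lies between $\|a\|_\Sigma/2$ and $\|a\|_\Sigma$.

(a) A centered variable with density at most $1$ has $\E X_+=\frac12\E|X|\ge\frac18$. Thus $\E\ip a{U-z}_+\ge(\frac1{16}-\epsilon)\|a\|_\Sigma$, and $\epsilon\le1/80$.

(b) Since $\|y-\mu\|_{\Sigma^{-1}}\le1/40$, the boundary is within $1/20$ of a standard deviation of the mean. By \eqref{eq:lc}, each side has mass at least $1/e-1/20>0.3$.

(c) Let $X'$ be an independent copy of $X$. The tail bound in \eqref{eq:lc} and Minkowski's inequality give $\E|X-X'|^p\le e\,p!\,(2s)^p$ for integers $p\ge1$. By Jensen's inequality and symmetry,
\[
\E e^{X-\E X}\le\E\cosh(X-X')\le1+e\sum_{k\ge1}(2s)^{2k}\le1+15s^2.\qedhere
\]
\end{proof}

\subsection{The probing identity}
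\begin{lemma}\label{lem:probe}
Let $a_1,\dots,a_B\in\mathbb R^d$, and set $a_t=0$ for other integers $t$. Define
\[
A_j(s)=\sum_{t=s-2^j+1}^sa_t,\qquad \En_j=2^{-j}\sum_{s\in\mathbb Z}\|A_j(s)\|_\Sigma^2,\qquad \En=\sum_{j=0}^J\En_j,
\]
and $v_t(\tau)=\sum_{j=0}^{J-1}(J-j)2^{-j}A_j(\tau)\one\{\tau<t\le\tau+2^j\}$. Then:
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\sum_ta_t\|_\Sigma^2\le2\En$;
\item $\sum_{\tau=1}^B\sum_t\ip{a_t}{\Sigma v_t(\tau)}=\En-(J+1)\En_0$;
\item for any vectors $y_j$, $\ \sum_{t\ge1}\|\sum_jy_j\one\{t\le2^j\}\|_\Sigma^2\le6\sum_j2^j\|y_j\|_\Sigma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At least $2^J-B+1\ge2^{J-1}$ windows of length $2^J$ contain all of $[B]$.

(b) Square the identity $A_{j+1}(s+2^j)=A_j(s)+A_j(s+2^j)$ and sum over $s$. This gives
\[
\En_{j+1}-\En_j=2^{-j}\sum_s\ip{A_j(s+2^j)}{\Sigma A_j(s)}.
\]
The summand vanishes unless $s\in[B]$. So the left side of (b) equals $\sum_{j<J}(J-j)(\En_{j+1}-\En_j)$, which is $\En-(J+1)\En_0$.

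(c) Put $c_j=2^{j/2}\|y_j\|_\Sigma$. The left side is
\[
\sum_{j,k}2^{\min(j,k)}\ip{y_j}{\Sigma y_k}\le\sum_{j,k}2^{-|j-k|/2}c_jc_k.
\]
Now use $c_jc_k\le(c_j^2+c_k^2)/2$ and $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$.
\end{proof}

\section{Proof of Theorem~\ref{thm:base}}\label{app:main}

\subsection{Reduction to Lipschitz minorants}
We work in normalized units and prove a slightly more general statement.

\begin{proposition}\label{prop}
Fix $u\in\K$, and let $g_{t,i}(x)$ denote the mean response at $x$. Let $r_{t,i}:\K\to\mathbb R$ be fixed $1$-Lipschitz functions with $r_{t,i}(x)\le\ip{g_{t,i}(x)}{u-x}$, and put $r_t=\frac1N\sum_ir_{t,i}$. Then, for every agent $i$,
\[
\E\sum_{t=1}^Tr_t(x_t^i)=O\Big(\sqrt d\,B\log^3T+\frac TB(\Delta+\sqrt d\log^2T)\Big).
\]
\end{proposition}

To deduce the regret bound of Theorem~\ref{thm:base}, let $u$ be a best comparator. It is deterministic because the adversary is oblivious. In the original units, take
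\[
r_{t,i}(x)=\frac{\alpha f_{t,i}(u)-f_{t,i}(h(x))}{\beta\Gamma R}
\qquad\text{or}\qquad
r_{t,i}(x)=\frac{\ip{g_{t,i}(x)}{u-x}}{\Gamma R},
\]
according to whether (a) or (b) of Assumption~\ref{as:lip} attains the minimum in $\Gamma$. As functions of $x/R$, these have Lipschitz constants $M_1/(\beta\Gamma)$ and $(G+2RL_1)/\Gamma$, so the chosen one is $1$-Lipschitz. By \eqref{eq:ul}, it satisfies the hypothesis of the proposition, and $\mathcal R_\alpha^i\le\beta\Gamma R\sum_tr_t(x_t^i)$.

By Lemma~\ref{lem:avg} and induction, all agents hold the same $\D,F,z,\Sigma,\hat z$ and $\hat x_t$. Termination of the inner loop is verified in Appendix~\ref{app:loo}.

In the next three subsections we fix a block and condition on all earlier blocks. This fixes $\pi$ after the initial cuts, the summary $(z,\Sigma)$, the point $\hat z$, and the vectors $a_t:=g_t(\hat z)$, $t\in[B]$. The time $\tau$ remains uniform. Given $\tau$ and all rounds before $t$, the means of $p_t$ and $q_t$ are $a_t$ and $g_t(\hat x_t)$. Also $\|a_t\|\le1$ and $\|p_t\|,\|q_t\|\le2$. Hence $\ell$ is $4B$-Lipschitz, and \eqref{eq:par} and \eqref{eq:xi} give
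\begin{equation}\label{eq:small}
\|\xi_t\|_{\Sigma^{-1}}\le122\,\eta Bw\cdot2J^2=244\kappa J^2\le1/80.
\end{equation}
In particular, all inputs to $\Sep$ have norm at most $3$.

\subsection{The update dominates the regret}
\begin{lemma}\label{lem:valid}
$\E\sum_{t=1}^Br_t(x_t^i)\le\E\,\ell(u)+4/T$.
\end{lemma}
\begin{proof}
Put $c_t=\ip{a_t}{u-\hat z}$, so that $c_t\ge r_t(\hat z)$. For $I\in\I$ let $X_I=\sum_{t\in I}(r_t(\hat x_I)-c_t)$ and
\[
Z_I=\sum_{t\in I}\big(\ip{q_t-g_t(\hat x_I)}{u-\hat x_I}-\ip{p_t-a_t}{u-\hat z}\big).
\]
The first entry of the minimum in \eqref{eq:ell} is at least $X_I+Z_I$. By the Lipschitz property, $X_I\le|I|\|\hat x_I-\hat z\|$. So the second entry is at least $X_I+\nu_I$, where $\nu_I=8\sqrt{|I|\Lambda}$. The minimum is therefore at least $X_I+\min\{Z_I,\nu_I\}$.

Condition on $\tau$ and the rounds through $\tau+\Delta$, which determine $\I$ and the points $\hat x_I$. Only one of $p_t^i,q_t^i$ can be nonzero, so $\ip{q_t}{u-\hat x_I}-\ip{p_t}{u-\hat z}\in[-4,4]$. Thus $Z_I$ is a sum of $|I|$ martingale differences, each with range of length at most $8$. The Azuma--Hoeffding inequality gives $\Pr(Z_I>\nu_I)\le T^{-2}$. As $\E Z_I=0$ and $Z_I\le8|I|$, we obtain $\E\min\{Z_I,\nu_I\}\ge-8|I|/T^2$. Consequently,
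\[
\E\,\ell(u)+\frac4T\ \ge\ \sum_tc_t+\frac12\E\sum_{I\in\I}X_I\ \ge\ \E\sum_t\frac{r_t(\hat z)+r_t(\hat x_t)}2.
\]
The last step uses $c_t\ge r_t(\hat z)$, and $\hat x_t=\hat z$ outside the used stretches. The right side equals $\E\sum_tr_t(x_t^i)$ because the coins are fair.
\end{proof}

\subsection{A pathwise bound on the potential}
Let $H$ be the halfspace stored in this block, or $\mathbb R^d$ if none is stored. Define
\[
\psi=\ln\E_{U\sim\pi}\big[\one_H(U)e^{\eta\ell(U)}\big].
\]
The next bound involves the planned shifts \eqref{eq:xi}, whether or not they are used.

\begin{lemma}\label{lem:path}
On every run,
\[
\frac\psi\eta\le-\frac12\sum_{t=1}^B\ip{p_t}{\xi_t}+30\eta\|S\|_\Sigma^2+151w\sum_{t=1}^B\|\xi_t\|_{\Sigma^{-1}}^2+\frac{151J\Lambda}w+1.
\]
\end{lemma}
\begin{proof}
All expectations in this proof are over $U$. Since $\|\mu-\hat z\|\le3\epsilon$, we have $\E\ip S{U-\hat z}\le6\epsilon B$.

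\emph{Case 1: a halfspace is stored.} Then $\ell(U)=\ip S{U-\hat z}$. By \eqref{eq:small} and Lemma~\ref{lem:lc}(b), $\pi(H)\le0.7$. We have $2\eta\|S\|_\Sigma\le4\kappa$, so the Cauchy--Schwarz inequality and Lemma~\ref{lem:lc}(c) give
\[
\psi\le\tfrac12\ln0.7+\tfrac12\ln\E e^{2\eta\ell(U)}\le-\tfrac16+\eta+30\eta^2\|S\|_\Sigma^2.
\]
By \eqref{eq:small}, $\frac\eta2\sum_t\ip{p_t}{\xi_t}\le\eta Bw/80\le\frac16$. The claim follows.

\emph{Case 2: no halfspace is stored.} Then $\I$ contains every stretch. For $I\in\I$ put
\[
D_I=Q_I-P_I,\qquad \delta_I=\|D_I\|_\Sigma\le4w|I|,\qquad s_I=\|\xi_I\|_{\Sigma^{-1}}.
\]
The corresponding minimum in \eqref{eq:ell} equals $\min\{Y_I+e_I,b_I\}$, where
\[
Y_I=\ip{D_I}{U-z},\qquad e_I=\ip{Q_I}{z-\hat x_I}-\ip{P_I}{z-\hat z}.
\]
The accuracy of $\Sep$ gives $|e_I+\ip{Q_I}{\xi_I}|\le8\epsilon|I|$ and $\|\hat x_I-\hat z\|\le ws_I+4\epsilon$. Using $12\epsilon|I|\le1$, we get
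\[
e_I\le-\ip{P_I}{\xi_I}+\delta_Is_I+8\epsilon|I|,\qquad
b_I-e_I\le k_I:=3w|I|s_I+9\sqrt{|I|\Lambda}.
\]
Write $\min\{Y_I+e_I,b_I\}=Y_I+e_I-(Y_I+e_I-b_I)_+$. We have $\E Y_I\le\epsilon\delta_I\le4\epsilon|I|$. Jensen's inequality and Lemma~\ref{lem:lc}(a) give
\[
\E(Y_I+e_I-b_I)_+\ge\E\big((Y_I)_+-k_I\big)_+\ge(\delta_I/20-k_I)_+.
\]
Therefore
\begin{equation}\label{eq:hinge}
\E\min\{Y_I+e_I,b_I\}\le-\ip{P_I}{\xi_I}+\delta_Is_I-(\delta_I/20-k_I)_++12\epsilon|I|.
\end{equation}

Apply Lemma~\ref{lem:lc}(c) to $\eta\ell(U)$, with $s=\eta(\|S\|_\Sigma+\frac12\sum_I\delta_I)\le4\kappa$. Since $(\sum_I\delta_I)^2\le B\sum_I\delta_I^2/|I|$,
\[
\frac\psi\eta\le\E\,\ell(U)+30\eta\|S\|_\Sigma^2+\frac{15}2\eta B\sum_I\frac{\delta_I^2}{|I|}.
\]
Substituting \eqref{eq:hinge} and using $12\epsilon B\le1$ yields
\begin{equation}\label{eq:mid}
\frac\psi\eta\le-\frac12\sum_t\ip{p_t}{\xi_t}+30\eta\|S\|_\Sigma^2+1+\frac12\sum_I\Xi_I,
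\end{equation}
where
\[
\Xi_I=\delta_I\Big(s_I+\frac{15\eta B\delta_I}{|I|}\Big)-\Big(\frac{\delta_I}{20}-k_I\Big)_+.
\]
The first parenthesis is at most $1/80+60\kappa\le1/40$. Hence $\Xi_I\le0$ whenever $\delta_I\ge40k_I$. This is the step in which the Jensen gap pays for a large change of the linearization map.

If instead $\delta_I<40k_I$, put $\omega_I=w|I|s_I^2+\Lambda/w$. The definition of $k_I$ gives $k_Is_I\le7.5\,\omega_I$ and $k_I^2/(w|I|)\le162\,\omega_I$. As $\eta B=\kappa/w$,
\[
\Xi_I\le40k_Is_I+24000\,\kappa\,\frac{k_I^2}{w|I|}\le301\,\omega_I.
\]
Insert this in \eqref{eq:mid} and use $|\I|\le J$.
\end{proof}

\subsection{Averaging over the probe}
\begin{lemma}\label{lem:exp}
$\E\psi/\eta=O(\Delta+\sqrt d\,J\Lambda)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:probe} to the vectors $a_t=g_t(\hat z)$, which do not depend on $\tau$. The vectors $p_t-a_t$ are martingale differences with second moment at most $4w^2$ in the norm $\|\cdot\|_\Sigma$. Thus
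\begin{equation}\label{eq:W}
\E[W_j\mid\tau]=A_j(\tau),\qquad 2^{-j}\E\|W_j\|_\Sigma^2\le\En_j/B+4w^2.
\end{equation}
We bound the first three terms of Lemma~\ref{lem:path} in turn.

The shift $\xi_t$ is determined before round $t$, so $\E\ip{p_t}{\xi_t}=\E\ip{a_t}{\xi_t}$. By \eqref{eq:W}, $\E[\xi_t\mid\tau]=122\eta B\Sigma v_t(\tau)$, except in the rounds $\tau<t\le\tau+\Delta$, where it is zero. Each omitted term satisfies $|\ip{a_t}{\Sigma v_t(\tau)}|\le w^2J^2$. Lemma~\ref{lem:probe}(b) and $\En_0\le Bw^2$ give
\[
\E\sum_t\ip{p_t}{\xi_t}\ge122\eta\En-122\eta Bw^2(J+1+\Delta J^2)\ge122\eta\En-\Delta.
\]
By Lemma~\ref{lem:probe}(a),
\[
30\eta\,\E\|S\|_\Sigma^2\le30\eta(2\En+4Bw^2)\le60\eta\En+1.
\]
Finally, Lemma~\ref{lem:probe}(c) with $y_j=(J-j)2^{-j}W_j$, together with \eqref{eq:W}, gives
\[
151w\,\E\sum_t\|\xi_t\|_{\Sigma^{-1}}^2\le906\,w(122\eta B)^2J^2\Big(\frac\En B+4Jw^2\Big)\le\eta\En+1,
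\]
because $906\cdot122^2\kappa J^2<1$. The coefficients of $\eta\En$ in Lemma~\ref{lem:path} add up to $-61+60+1=0$.
\end{proof}

\subsection{Final Regret Bound}
Let $\Psi=\ln\int_\D\exp(\eta F(y)-2d\|y\|^2)\,dy$. Initially $\Psi\le\ln\operatorname{vol}(2\Ball)$. The update for block $m$ changes $\Psi$ by $\psi_m$. For the analysis, we perform this update after the last block too. By Lemma~\ref{lem:lc}(b), each initial cut lowers $\Psi$ by at least $\ln(1/0.7)>1/3$.

At all times $\D\supseteq u+\epsilon\Ball$, and $F$ is $4nB$-Lipschitz. Integrating over this ball gives
\[
\Psi\ge\eta F(u)-4\eta nB\epsilon-8d+\ln\operatorname{vol}(\epsilon\Ball).
\]
So, after any $m'$ block updates and $n_c$ initial cuts,
\begin{equation}\label{eq:master}
\frac{n_c}3+\eta\sum_{m\le m'}\ell_m(u)\le\sum_{m\le m'}\psi_m+4\eta nB\epsilon+8d+d\ln\frac2\epsilon.
\end{equation}
Take $m'=n$, drop $n_c$, divide by $\eta$ and take expectations. By Lemmas~\ref{lem:valid} and~\ref{lem:exp}, the active rounds contribute
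\[
O\Big(n(\Delta+\sqrt d\,J\Lambda)+1+\frac{d\log T}\eta\Big).
\]
Here $d/\eta=10^8\sqrt d\,BJ^2$, $J=O(\log T)$ and $n\le T/B$. There are at most $(n+1)\Delta+B$ idle rounds, each contributing at most $2$. This proves Proposition~\ref{prop}.

\subsection{Number of Oracle Calls and Communications}\label{app:loo}
Since $\ell_m$ is $4B$-Lipschitz and $\D\subseteq2\Ball$, we have $\psi_m\le\eta\ell_m(u)+12\eta B$ on every run. Also $\eta B\le\sqrt d$. Inequality \eqref{eq:master} therefore gives $n_c=O(\sqrt d\,n+d\log T)$ at all times. In particular, the inner loop terminates.

There are at most $n_c+nJ$ calls to $\Sep$, and Lemma~\ref{lem:sep} gives the stated LOO bound. Each block runs Lemma~\ref{lem:avg} at most twice, on $O(J)$ vectors. This completes the proof of Theorem~\ref{thm:base}. \qed

\section{Proofs of the Lower Bounds}\label{app:lb}

Let $D=\lfloor N/2\rfloor$. Agents $1,\dots,D$ always receive the zero function. The others, who form a fraction $\phi\ge1/2$ of the network, all receive the same function. We use $m\le T$ segments of length $\lfloor T/m\rfloor\ge T/(2m)$, followed by zero functions. Let $s_1,\dots,s_m$ be independent uniform signs. The feedback in segment $k$ will depend only on $s_1,\dots,s_k$. It suffices to prove each bound on average over this oblivious random input.

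Fix the protocol's random bits and $s_1,\dots,s_{k-1}$, and compare the two executions with $s_k=\pm1$. Let $E_k$ be the event that agent $1$ acts differently in them at some time in segment $k$. This event does not depend on $s_k$.

The first agents to see a difference have index at least $D+1$. The smallest index of an agent whose two views differ falls by at most one per round, and only if at least one execution sends a message in that round. On $E_k$, the two executions therefore have at least $D$ communication rounds in segment $k$ between them. Taking expectations and summing,
\begin{equation}\label{eq:couple}
\sum_k\Pr(E_k)\le2C/D\le2\bar C.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lb}}
Let $d_0=\min\{d,\lceil\bar C\rceil\}$, $m_0=\lceil32\bar C^2/d_0^2\rceil$ and $m=d_0m_0$. Since $d_0\le2\bar C$, we have $m\le36\bar C^2/d_0\le T$. Take
\[
\K=[-d_0^{-1/2},d_0^{-1/2}]^{d_0}\times\{0\}^{d-d_0}.
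\]
Assign $m_0$ segments to each of the first $d_0$ coordinates. In segment $k$, the nonzero function is $s_k$ times the assigned coordinate.

Put $v=\phi\lfloor T/m\rfloor/\sqrt{d_0}$. A sum of $m_0$ uniform signs has expected absolute value at least $\sqrt{m_0/2}$. So the best comparator earns at least $vd_0\sqrt{m_0/2}\ge4\bar Cv$ in expectation. In segment $k$, agent $1$ earns zero in expectation outside $E_k$, and at most $v$ on $E_k$. By \eqref{eq:couple}, its expected regret is at least $2\bar Cv\ge T\sqrt{d_0}/(72\bar C)$. \qed

\subsection{Proof of Theorem~\ref{thm:barrier}}
Let $m=\lceil4\bar C\rceil$ and $\sigma=1/(2\lceil2\sqrt m\rceil)$. Start at $z_0=0$ and let $z_k=z_{k-1}+\sigma s_k$, stopping the walk when it reaches $\pm1/2$. This is a martingale. By Kolmogorov's inequality, it stops within $m$ steps with probability at most $4m\sigma^2\le1/4$. Let $u=z_m+\zeta$, where $\zeta$ is independent and uniform on $[-1/2,1/2]$. In segment $k$, the nonzero linearization map is $g^{(k)}(x)=\operatorname{sign}(z_k-x)$.

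A point $x_t^1$ chosen in segment $k$ depends only on $s_1,\dots,s_k$ and the protocol's random bits. Given these, $u$ has mean $z_k$. Hence
\[
\E\big[g^{(k)}(x_t^1)(u-x_t^1)\big]=\E|z_k-x_t^1|.
\]
If $|z_{k-1}|<1/2$ and $E_k$ fails, the average of $|z_k-x_t^1|$ over $s_k$ is at least $\sigma$. By \eqref{eq:couple}, the expected number of such segments is at least $3m/4-2\bar C\ge m/4$. Therefore
\begin{equation}\label{eq:lin}
\E\sum_tg_t(x_t^1)(u-x_t^1)\ge\frac12\cdot\frac T{2m}\cdot\frac m4\cdot\sigma=\Omega\big(T/\sqrt{\bar C}\big).
\end{equation}

(a) The map $g^{(k)}$ is a supergradient of $-|x-z_k|$, so \eqref{eq:lin} proves the claim.

(b) Define $f^{(k)}(u)=20$ and $f^{(k)}(x)=10-g^{(k)}(x)(u-x)\in[8,12]$ for $x\ne u$. We check that
\[
\tfrac12f^{(k)}(y)-f^{(k)}(x)\le g^{(k)}(x)(y-x)\qquad(x,y\in\K).
\]
Equality holds when $y=u\ne x$. In every other case the left side is at most $-2$ and the right side is at least $-2$. The feedback does not depend on $\zeta$, so almost surely agent $1$ never plays $u$. Its $\frac12$-regret against $u$ is then the sum in \eqref{eq:lin}. \qed

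\section{Proof of Theorem~\ref{thm:ext}}\label{app:ext}

Semi-bandit feedback in case (i) is covered directly by Theorem~\ref{thm:main}. For the other claims, group the rounds into batches of $P=bL$ rounds, each made of $b$ groups of $L$ rounds. Treat each batch as one round of Algorithm~\ref{alg}, with the average of its functions as the objective. With value feedback, use the functions $f'_\delta$, where $\delta=\Theta(T^{-\theta})$. Averaging preserves \eqref{eq:ul} and the Lipschitz bound.

Suppose the algorithm selects $x$ for a batch. In each group, the agent picks a uniformly random round and uses one query there to estimate the linearization map at $x$. Under semi-bandit or bandit feedback, it plays the query point in that round. In all other situations it plays $h(x)$. The average of the $b$ independent estimates is unbiased for the map of the batch, which has norm at most $M_1$.

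{\bf Choice of $L$.} Under full information, take $L=1$. Under semi-bandit or bandit feedback, take $L=\lceil T^\theta\rceil$, so that playing query points costs $O(T/L)$. For bandit feedback in case (i), every query point is within $O(\delta)$ of $h(x)=x$. There we take $L=1$, at cost $O(\delta T)$.

{\bf Choice of $b$.} With gradient feedback, take $b=1$. With value feedback, each estimate has norm at most $G'=O(1/\delta)$. By the Hilbert-space Hoeffding inequality \cite{Pin94}, their average deviates from its mean by more than $M_1$ with probability at most $2\exp(-bM_1^2/(8G'^2))$. Hence, for a suitable $b=O(\delta^{-2}\log T)$, truncating the average to norm $2M_1$ changes its mean by at most $1/T$.

We pass the truncated vector to the algorithm, so $\Gamma=O(1)$. The first choice of $r_{t,i}$ in Appendix~\ref{app:main}, lowered by a constant of size $O(1/T)$, satisfies the hypothesis of Proposition~\ref{prop} for the truncated responses. This adds $O(1)$ to the total regret.

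{\bf Conclusion.} Use the tuning of Theorem~\ref{thm:main} with horizon $T'=\lfloor T/P\rfloor$ and communication budget $\min\{T^\theta,\sqrt{T'}\}$. The resource bounds follow. Multiply the regret by $P$, and add $O(T^{1-\theta})$ for smoothing and played queries and $O(P)$ for leftover rounds. The result is
\[
\E[\mathcal R_\alpha^i]=\tO\big(T^{1-\theta}+\sqrt{PT}\big).
\]
Here $P=\tO(T^{k\theta})$, with $k=1,2,3$ in (a), (b), (c), and $k=2$ for bandit feedback in case (i). The first term dominates, up to logarithms, when $\theta\le1/(k+2)$. \qed

\end{document}
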